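\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\LIM}{LIM}

\begin{document}
\title[A short proof of a convergence theorem]{A Short Proof of a Convergence Theorem for Hierarchical Fixed Point Problems and Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H10; 47J20; 47H09; 47H25}
\keywords{Variational inequality; hierarchical fixed point; nearly nonexpansive mappings; Banach limit; strong convergence}

\begin{abstract}
We give a short proof of the strong convergence theorem of Karahan and \"{O}zdemir for a projection method built from the powers of a nearly nonexpansive mapping. The proof combines one estimate for the method with the fact that every Banach limit of the iterates is a fixed point. Asymptotic regularity is used only pointwise and without a rate. This weakens the hypotheses of the theorem and also avoids a gap in its original proof.
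\end{abstract}

\maketitle

\section{Introduction}

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection onto $C$, and $I$ is the identity. We call $F:C\to H$ $L$-Lipschitzian if $\|Fx-Fy\|\le L\|x-y\|$, and $\eta$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$, for all $x,y\in C$. Nonexpansive means $1$-Lipschitzian. The fixed point set of $T:C\to C$ is written $\Fix(T)$.

Let $a_n\ge0$ and $a_n\to0$. Following Sahu \cite{sahu}, we call $T:C\to C$ nearly nonexpansive with respect to $\{a_n\}$ if
\begin{equation}
\|T^nx-T^ny\|\le\|x-y\|+a_n,\quad\forall x,y\in C,\ n\ge1. \label{nearly}
\end{equation}
Such a mapping may be discontinuous. It is demicontinuous if $Tz_n$ converges weakly to $Tz$ whenever $z_n\to z$ in $C$. It is asymptotically regular if $\|T^nx-T^{n-1}x\|\to0$ for each $x\in C$.

Given a Lipschitzian mapping $V$ and a Lipschitzian, strongly monotone operator $F$, the problem considered here is to approximate the point $x^*\in\Fix(T)$ for which
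\begin{equation}
\langle(\rho V-\mu F)x^*,x-x^*\rangle\le0,\quad\forall x\in\Fix(T). \label{vi}
\end{equation}
For nonexpansive $T$, special cases were treated by Yamada \cite{yamada} in 2001 and by Marino and Xu \cite{marino} in 2006. In 2011, Ceng, Ansari and Yao \cite{ceng} obtained $x^*$ as the strong limit of
\begin{equation*}
x_{n+1}=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)Tx_n].
\end{equation*}
In 2013, in connection with hierarchical fixed point problems, Wang and Xu \cite{wang} added an inner step involving a second nonexpansive mapping $S$. In 2014, Karahan and \"{O}zdemir \cite{ko} passed to demicontinuous nearly nonexpansive $T$ by using its powers:
\begin{equation}
\left\{
\begin{array}{l}
y_n=\beta_nSx_n+(1-\beta_n)x_n,\\
x_{n+1}=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T^ny_n],\quad\forall n\ge1.
\end{array}
\right. \label{scheme}
\end{equation}
Their main theorem states that $x_n\to x^*$ under conditions on the parameters together with
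\begin{equation}
\lim_{n\to\infty}\frac{\|T^nx-T^{n-1}x\|}{\alpha_n}=0,\quad\forall x\in C. \label{rate}
\end{equation}
Condition (\ref{rate}) is pointwise. Earlier results for similar schemes, such as those of Schu \cite{schu} for powers and of Aoyama and Kimura \cite[Section 3]{aoyama} for sequences of mappings, control the differences of consecutive mappings uniformly on bounded sets.

The proof in \cite{ko} has five steps. It bounds the iterates, estimates $\|x_{n+1}-x_n\|$, estimates $\|x_n-T^mx_n\|$, applies a demiclosedness principle based on asymptotic centers, and ends with a recursive inequality. The later paper \cite{karahan} follows the same route.

\begin{remark}
Steps 2 and 3 of \cite{ko} (we refer to the arXiv version) apply (\ref{rate}) at the moving points $y_{n-1}$ and $y_n$, and Step 3 does so in a sum of $n-m$ terms. A pointwise hypothesis does not justify this. For example, let $\alpha_n=1/n$, and let $T$ be the linear operator on $\ell^2$ with $Te_i=(1-1/i)e_i$. Then (\ref{rate}) holds by dominated convergence, but $\|T^ne_n-T^{n-1}e_n\|/\alpha_n\to1/e$. We know of no earlier complete proof of the theorem as stated.
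\end{remark}

In this paper we prove the theorem as stated, and we need only asymptotic regularity in place of (\ref{rate}). We estimate neither $\|x_{n+1}-x_n\|$ nor $\|x_n-T^mx_n\|$, and we use no demiclosedness principle, asymptotic center or Opial condition. The three middle steps of \cite{ko} are replaced by Lemma \ref{key}, which involves none of $S$, $V$, $F$, $\alpha_n$, $\beta_n$. Beyond elementary Hilbert space theory, we quote only the contraction principle, the Banach--Alaoglu theorem and von Neumann's mean ergodic theorem.

Several ingredients are borrowed. Shioji and Takahashi \cite{shioji} used Banach limits to study Halpern's iteration, and Takahashi \cite{takahashi} obtained fixed points as barycenters of orbits under invariant means. The auxiliary Hilbert space in Lemma \ref{key} is the one used by Berberian \cite{berberian}. Deriving strong convergence of averages from stationary inner products is familiar from nonlinear ergodic theory; see Bruck \cite{bruck}. The computations in Section 3 are the usual ones of \cite{yamada,ceng,wang,ko} in condensed form. What we add is Lemma \ref{key} and its use in place of demiclosedness.

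\section{Preliminaries}

Here we fix notation and prove three lemmas. The projection $P_Cx$ is the unique point of $C$ satisfying
\begin{equation}
\langle x-P_Cx,z-P_Cx\rangle\le0,\quad\forall z\in C, \label{proj}
\end{equation}
or, equivalently,
\begin{equation}
\|x-z\|^2\ge\|x-P_Cx\|^2+\|z-P_Cx\|^2,\quad\forall z\in C. \label{pyth}
\end{equation}

A Banach limit is a positive linear functional $\LIM$ on $\ell^\infty$ with $\LIM1=1$ and $\LIM c_{n+1}=\LIM c_n$. It extends the ordinary limit, so finitely many terms of a sequence may be left undefined. The \emph{barycenter} of a bounded sequence $\{x_n\}\subset C$ with respect to $\LIM$ is the vector $w$ given by
\begin{equation*}
\langle w,h\rangle=\LIM\langle x_n,h\rangle,\quad\forall h\in H.
\end{equation*}
It lies in every closed half-space containing $C$, and hence in $C$.

\begin{theorem}[von Neumann \cite{neumann}]\label{ergodic}
Let $U$ be a surjective linear isometry of a Hilbert space and let $\xi$ be a vector of that space. As $J\to\infty$, the averages $\frac1J\sum_{j=1}^JU^j\xi$ converge in norm to a vector fixed by $U$.
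\end{theorem}

Applying $U^k$ shows that $\frac1J\sum_{j=1}^JU^{k+j}\xi$ converges to the same vector uniformly in $k\in\mathbb Z$.

The first lemma is standard; compare \cite{sahu}.

\begin{lemma}\label{fix}
Let $T:C\to C$ be demicontinuous and nearly nonexpansive. If $T^mp\to p$, then $Tp=p$. Moreover, $\Fix(T)$ is closed and convex.
\end{lemma}

\begin{proof}
If $T^mp\to p$, then $T^{m+1}p$ tends weakly to both $Tp$ and $p$. Closedness follows from demicontinuity in the same way. If $p$ is the midpoint of $q,q'\in\Fix(T)$ and $r=\|p-q\|$, the parallelogram law gives
\begin{equation*}
\|T^mp-p\|^2=\tfrac12\|T^mp-q\|^2+\tfrac12\|T^mp-q'\|^2-r^2\le(r+a_m)^2-r^2\to0.
\end{equation*}
So $Tp=p$, and the closed set $\Fix(T)$ is convex.
\end{proof}

The second lemma is a Banach limit form of Xu's lemma on recursive inequalities \cite{xu}. Its proof checks that certain weighted means are strongly regular in the sense of Lorentz \cite{lorentz}.

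\begin{lemma}\label{rec}
Let $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\lambda_{n-1}/\lambda_n\to1$. Let $s_n\ge0$ and let $\{b_n\}$ be bounded. Suppose that, for all large $n$, we have $0<\lambda_n<1$ and
\begin{equation*}
s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n.
\end{equation*}
Then $\limsup s_n\le\LIM b_n$ for some Banach limit $\LIM$.
\end{lemma}

\begin{proof}
After discarding finitely many terms, the hypotheses hold for all $n\ge1$. Put $W_n=\prod_{i=1}^n(1-\lambda_i)^{-1}$ and $\omega_n=W_n-W_{n-1}=\lambda_nW_n$, with $W_0=1$ and $\omega_0=0$. Then $W_n\to\infty$ and $\omega_{n-1}/\omega_n=(1-\lambda_n)\lambda_{n-1}/\lambda_n\to1$. Summing $W_ns_{n+1}\le W_{n-1}s_n+\omega_nb_n$ gives
\begin{equation*}
s_{N+1}\le\frac{s_1}{W_N}+A_N\{b_n\},\quad\text{where}\quad A_N\{c_n\}=\frac1{W_N}\sum_{n=1}^N\omega_nc_n.
\end{equation*}
The functionals $A_N$ are positive, and $A_N\{c_n\}\to\lim c_n$ for convergent $\{c_n\}$. For bounded $\{c_n\}$, summation by parts yields
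\begin{equation*}
A_N\{c_{n+1}-c_n\}=\lambda_Nc_{N+1}+A_N\{(\omega_{n-1}/\omega_n-1)c_n\}\to0.
\end{equation*}
So every weak$^*$ cluster point of $\{A_N\}$ is a Banach limit. Take a cluster point of a subsequence along which $s_{N+1}\to\limsup s_n$.
\end{proof}

The third lemma is the only place where asymptotic regularity enters.

\begin{lemma}\label{key}
Let $T:C\to C$ be demicontinuous, nearly nonexpansive and asymptotically regular, with $\Fix(T)\ne\emptyset$. Let $\{x_n\}\subset C$ be bounded, with $\|x_{n+1}-T^nx_n\|\to0$. Then the barycenter $w$ of $\{x_n\}$ with respect to any Banach limit is a fixed point of $T$.
\end{lemma}

\begin{proof}
Translate so that $0\in\Fix(T)$. Equip the bounded sequences in $H$ with the semi-inner product $\LIM\langle u_n,v_n\rangle$, factor out the vectors of length zero, and complete. This gives a Hilbert space $\mathcal H$ which contains $H$ as the constant sequences. In $\mathcal H$ consider
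\begin{equation*}
X_k=\{T^{n+k}x_n\}_n,\quad k\in\mathbb Z,
\end{equation*}
each sequence being defined for large $n$. Since $X_0=\{x_{n+1}\}_n$ in $\mathcal H$, the vector $X_0-w$ is orthogonal to $H$. So $w$ is the unique point of $C$ nearest to $X_0$. We shall find a fixed point which is at least as near.

For $j\in\mathbb Z$, let $Q_j$ send a bounded sequence $\{v_n\}$ in $C$ to $\{T^{n+j}v_{n-1}\}$. By (\ref{nearly}) and the shift invariance of $\LIM$, the map $Q_j$ is nonexpansive for the norm of $\mathcal H$. It fixes each $q\in\Fix(T)$. Also $Q_jX_k=X_{j+k}$, because
\begin{equation*}
\|T^{n+j}T^{n-1+k}x_{n-1}-T^{n+j+k}x_n\|\le\|T^{n-1}x_{n-1}-x_n\|+a_{n+j+k}\to0.
\end{equation*}
Using both $Q_j$ and $Q_{-j}$, we obtain
\begin{equation}
\|X_{j+k}-X_{j+l}\|=\|X_k-X_l\|,\qquad\|X_j-q\|=\|X_0-q\| \label{iso}
\end{equation}
for all $j,k,l\in\mathbb Z$ and $q\in\Fix(T)$. With $q=0$, this shows that $\langle X_k,X_l\rangle$ depends only on $k-l$. Hence $X_k\mapsto X_{k+1}$ extends to a surjective linear isometry of the closed span of the $X_k$. By Theorem \ref{ergodic}, $\frac1J\sum_{j=1}^JX_{k+j}$ tends to some $Z\in\mathcal H$ uniformly in $k$. Expanding the squares, we get
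\begin{equation}
\frac1J\sum_{j=1}^J\|X_{k+j}-z\|^2\longrightarrow\Phi(z):=\|Z-z\|^2+\|X_0\|^2-\|Z\|^2, \label{avg}
\end{equation}
uniformly for $k\in\mathbb Z$ and for $z$ in bounded subsets of $C$.

Fix $z\in C$ and $k\in\mathbb Z$. The orbit $\{T^mz\}$ is bounded, and for $m,j\ge1$, (\ref{nearly}) gives
\begin{equation*}
\|X_{k+m+j}-T^mz\|\le\|X_k-z\|+a_{m+j}+\|T^{m+j}z-T^mz\|.
\end{equation*}
For each $j$, the last two terms tend to $0$ as $m\to\infty$. Square, average over $1\le j\le J$, and let first $m\to\infty$ and then $J\to\infty$. The uniformity in (\ref{avg}) yields $\limsup_m\Phi(T^mz)\le\|X_k-z\|^2$. Let $p$ be the point of $C$ nearest to $Z$. By (\ref{pyth}) in $\mathcal H$, we conclude that
\begin{equation}
\Phi(p)+\limsup_{m\to\infty}\|T^mz-p\|^2\le\|X_k-z\|^2,\quad\forall z\in C,\ k\in\mathbb Z. \label{main}
\end{equation}

Take $z=p$ in (\ref{main}) and average over $1\le k\le J$. The right side tends to $\Phi(p)$, so $T^mp\to p$, and $p\in\Fix(T)$ by Lemma \ref{fix}. Therefore $\Phi(p)=\|X_0-p\|^2$ by (\ref{iso}) and (\ref{avg}). Now (\ref{main}) with $z=w$ and $k=0$ gives $\|X_0-p\|\le\|X_0-w\|$. Hence $w=p$.
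\end{proof}

\section{Main result}

\begin{theorem}\label{X}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $S:C\to C$ is nonexpansive, and that $T:C\to C$ is demicontinuous and nearly nonexpansive with respect to $\{a_n\}$, with $\Fix(T)\ne\emptyset$. Suppose that $V:C\to H$ is $\gamma$-Lipschitzian, that $F:C\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone, and that
\begin{equation*}
0<\mu<\frac{2\eta}{L^2},\qquad0\le\rho\gamma<\nu:=1-\sqrt{1-\mu(2\eta-\mu L^2)}.
\end{equation*}
Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, and assume:
\begin{enumerate}
\item[(i)] $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;
\item[(ii)] $a_n/\alpha_n\to0$, $\beta_n/\alpha_n\to0$ and $|\alpha_n-\alpha_{n-1}|/\alpha_n\to0$;
\item[(iii)] $\|T^nx-T^{n-1}x\|\to0$ for each $x\in C$.
\end{enumerate}
Then (\ref{vi}) has exactly one solution $x^*\in\Fix(T)$, and for every $x_1\in C$ the sequence $\{x_n\}$ defined by (\ref{scheme}) converges strongly to $x^*$.
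\end{theorem}

\begin{proof}
Put $\kappa=\nu-\rho\gamma\in(0,1]$. For $x,y\in C$,
\begin{equation*}
\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2L^2)\|x-y\|^2=(1-\nu)^2\|x-y\|^2.
\end{equation*}
Thus $P_{\Fix(T)}(I-\mu F+\rho V)$, which is well defined by Lemma \ref{fix}, is a contraction of $\Fix(T)$ with constant $1-\kappa$. By (\ref{proj}), its unique fixed point $x^*$ is the unique solution of (\ref{vi}). It also follows that $G_n:=I-\alpha_n\mu F=(1-\alpha_n)I+\alpha_n(I-\mu F)$ is $(1-\alpha_n\nu)$-Lipschitzian. Write
\begin{gather*}
u=(\rho V-\mu F)x^*,\qquad t_n=\alpha_n\rho Vx_n+G_nT^ny_n,\\
d_n=\|x_n-x^*\|,\qquad\varepsilon_n=\beta_n\|Sx^*-x^*\|+a_n.
\end{gather*}
Then $x_{n+1}=P_Ct_n$, $\varepsilon_n/\alpha_n\to0$ and $\|T^ny_n-x^*\|\le\|y_n-x^*\|+a_n\le d_n+\varepsilon_n$. Therefore
\begin{equation}
\begin{split}
\|t_n-x^*-\alpha_nu\|&=\|\alpha_n\rho(Vx_n-Vx^*)+G_nT^ny_n-G_nx^*\|\\
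&\le(1-\kappa\alpha_n)d_n+\varepsilon_n.
\end{split}
\label{est}
\end{equation}
We use this estimate in two steps.

\textbf{Step 1.} \emph{The sequence $\{x_n\}$ satisfies the hypotheses of Lemma \ref{key}.} For large $n$ we have $\varepsilon_n\le\alpha_n$, so (\ref{est}) gives
\begin{equation*}
d_{n+1}\le\|t_n-x^*\|\le(1-\kappa\alpha_n)d_n+\alpha_n(\|u\|+1)\le\max\{d_n,(\|u\|+1)/\kappa\}.
\end{equation*}
Hence $\{x_n\}$ is bounded, and so are $\{Sx_n\}$, $\{Vx_n\}$ and $\{FT^ny_n\}$. Since $T^nx_n\in C$,
\begin{align*}
\|x_{n+1}-T^nx_n\|&\le\|t_n-T^ny_n\|+\|T^ny_n-T^nx_n\|\\
&\le\alpha_n\|\rho Vx_n-\mu FT^ny_n\|+\beta_n\|Sx_n-x_n\|+a_n\to0.
\end{align*}

\textbf{Step 2.} \emph{The sequence $\{x_n\}$ converges to $x^*$.} By (\ref{proj}) and (\ref{est}),
\begin{align*}
d_{n+1}^2&\le\langle t_n-x^*,x_{n+1}-x^*\rangle\\
&\le(1-\kappa\alpha_n)d_nd_{n+1}+\varepsilon_nd_{n+1}+\alpha_n\langle u,x_{n+1}-x^*\rangle.
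\end{align*}
As $2(1-\kappa\alpha_n)d_nd_{n+1}\le(1-\kappa\alpha_n)d_n^2+d_{n+1}^2$, for large $n$ we obtain
\begin{equation*}
d_{n+1}^2\le(1-\kappa\alpha_n)d_n^2+\kappa\alpha_nb_n,\qquad
b_n=\frac2\kappa\Bigl(\langle u,x_{n+1}-x^*\rangle+\frac{\varepsilon_n}{\alpha_n}d_{n+1}\Bigr).
\end{equation*}
By (i), (ii) and Step 1, Lemma \ref{rec} applies with $\lambda_n=\kappa\alpha_n$ and $s_n=d_n^2$. Let $\LIM$ be the Banach limit it provides, and let $w$ be the corresponding barycenter of $\{x_n\}$. Then $w\in\Fix(T)$ by Lemma \ref{key}, so (\ref{vi}) gives
\begin{equation*}
\limsup_{n\to\infty}d_n^2\le\LIM b_n=\frac2\kappa\langle u,w-x^*\rangle\le0.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The ergodic theorem is used only because (iii) is pointwise. If (iii) holds uniformly on bounded sets, then $X_k=X_0$ for all $k$, and the proof of Lemma \ref{key} can end after its first paragraph. Indeed, (\ref{nearly}) then gives $\|X_0-T^mw\|=\|X_m-T^mw\|\le\|X_0-w\|+a_m$, so $T^mw\to w$ by (\ref{pyth}).
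\end{remark}

The hypotheses of the main theorem of \cite{ko} are those of Theorem \ref{X} and two more. That theorem is therefore a special case.

\begin{corollary}[{\cite[Theorem 2]{ko}}]\label{cor}
In addition to the hypotheses of Theorem \ref{X}, assume (\ref{rate}) and $|\beta_n-\beta_{n-1}|/\alpha_n\to0$. Then the sequence (\ref{scheme}) converges strongly to the unique solution of (\ref{vi}).
\end{corollary}

As in \cite{ko}, one particular choice of $V$ and $F$ solves a quadratic minimization problem.

\begin{corollary}
Let $S$, $T$, $\{\alpha_n\}$ and $\{\beta_n\}$ be as in Theorem \ref{X}. For every $x_1\in C$, the sequence
\begin{equation*}
x_{n+1}=P_C\bigl[(1-\alpha_n)T^n(\beta_nSx_n+(1-\beta_n)x_n)\bigr]
\end{equation*}
converges strongly to the fixed point of $T$ of least norm.
\end{corollary}

\begin{proof}
Take $V=0$, $\rho=0$, $F=I$ and $\mu=\eta=L=1$. By (\ref{proj}), the inequality (\ref{vi}) then says that $x^*=P_{\Fix(T)}0$.
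\end{proof}

\begin{remark}
Theorem \ref{X} covers mappings that Corollary \ref{cor} does not. The backward shift $T$ on $\ell^2$ is nonexpansive, and it satisfies (iii) because $T^nx\to0$ for each $x$. However, $\|T^n-T^{n-1}\|\ge1$ for all $n$. By the uniform boundedness principle, (\ref{rate}) fails for every positive sequence $\alpha_n\to0$.
\end{remark}

\end{document}
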